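# KL-Regularized RLHF with Multiple Reference Models beyond Coverage: A Black-Box Sampler and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal policy of KL-regularized RLHF with several reference models has a closed form, but the formula is normalized over exponentially many responses and does not say how to generate one. Existing efficient samplers need coverage of the optimal policy, an approximate value function, or a known model class. We give a sampler that needs none of these. It uses only rewards and likelihoods of complete responses, and it works by splicing responses together. Its cost is polynomial in the response length, for any number of references, whenever the Rényi information of some fixed order $q>2$ between prefix and suffix stays logarithmic along the regularization path. This can hold while the coverage coefficient is exponential. The order two is a sharp threshold: at $q=2$, exponentially many queries are necessary even with one bit of information. Above the threshold, our dependence on the information is optimal up to a universal power. The same guarantee can be obtained from polynomially many pairwise preferences, with no reward class.

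## 1 Introduction

Reinforcement learning from human feedback (RLHF) maximizes a reward while keeping the policy near a reference model. Aminian et al. (2025) solved the reverse KL-regularized problem with $K$ references. The optimum is the weighted geometric mean of the references, tilted by the reward. They also bounded the number of preferences needed to learn it, for a finite reward class and under a coverage assumption. They left inference-time algorithms as future work.

Generating from this optimum is a separate difficulty. The geometric mean is taken over whole responses, and averaging logits token by token gives a different distribution (Chan et al., 2026). Rejection sampling is correct, but it pays the coverage coefficient, which is typically exponential in the response length $H$. With several references this happens even when the reward is zero.

In the worst case, the price of coverage is unavoidable (Foster et al., 2025). Known ways around it give the algorithm extra knowledge, such as a process reward model, linear features or the hidden states of the references. We ask whether a property of the problem alone can make it tractable for an algorithm that only scores complete responses.

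We show that limited information across cuts is such a property. Our contributions are as follows.

- We give a black-box algorithm whose cost is polynomial in $H$ and in the exponentiated order-$q$ Rényi information between prefix and suffix, for every $q>2$ (Theorem 5.1). The degree in $H$ is bounded independently of $q$ and $K$.
- We prove a more general version, in which only an unknown sequence of policies leading to the solution needs to have low information (Theorem 5.2). We also give a version that learns from preferences alone (Theorem 5.4).
- We show that the result fails at $q=2$, and that our dependence on the information is polynomially tight for every $q>2$ (Theorem 6.1).

The main step is a self-correction property. If one stage of the algorithm misses an $\eta$ fraction of its target, the error passed to the next stage is of order $\eta^{q-1}$, with a constant independent of $H$. This map contracts near zero exactly when $q>2$.

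## 2 Related Works

**Multiple References:** Aminian et al. (2025) derive the solution that we sample from. Chan et al. (2026) apply sequential Monte Carlo (SMC) to sequence-level ensembles, with consistency as the number of particles tends to infinity.

**Theory of Regularized RLHF:** Zhao et al. (2025, 2026) obtain fast statistical rates under single-policy coverage. Kim et al. (2026) show that on-policy training improves coverage for linear softmax policies. Foster et al. (2025) prove that coverage lower bounds computation, and replace it by token-level coverage under a linear realizability assumption. All of these works assume a known class.

**Guided Sampling:** Rohatgi et al. (2025), Zhu and Lu (2026) and Golowich et al. (2026a) analyze backtracking and SMC when an approximate value function is supplied. Golowich et al. (2026b) combine such an oracle with a class of candidate targets. Our Proposition C.1 is closest to the coverage analysis of Golowich et al. (2026a), who note that splicing lies outside their setting.

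Explicit finite-state models admit other algorithms (Meel and de Colnet, 2025; Sun and Meel, 2026; Bhattacharyya et al., 2026). Guarantees for tempering need modes to keep their mass along the path, and also need a Markov chain that mixes within each mode (Woodard et al., 2009). Our hypothesis resembles the first requirement, and we do not need the second.

**Techniques:** Several ingredients come from earlier work.

- Using other trajectories as look-ahead appears in replica conditional SMC (Shestopaloff and Doucet, 2019). Crossover appears in evolutionary Monte Carlo (Liang and Wong, 2000).
- Relearning auxiliary weights along an annealing path follows Jerrum et al. (2004).
- Our thinning rule is a form of sensitivity sampling (Langberg and Schulman, 2010).
- Lemma B.1 combines the small-set expansion argument of Ahlswede and Gács (1976) with the bisection argument of Christ and Kiselev (2001).

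To our knowledge, the resulting guarantee and the threshold are new.

## 3 Preliminaries

**Notations:** We fix a prompt and omit it. The responses are $\mathcal Y=\Sigma^H$, with $A=|\Sigma|\ge2$ and $H\ge2$. A policy is a distribution on $\mathcal Y$. Inequalities between policies are pointwise.

A *cut* $h\in\{1,\dots,H-1\}$ splits a response as $y=uv$, where $u=y_{\le h}$ and $v=y_{>h}$. The letter $u$ always denotes a prefix and $v$ a suffix. Thus $\sigma(u)$ and $\sigma(v)$ are marginals of a policy $\sigma$, and $\sigma(v|u)$ and $\sigma(u|v)$ are its conditionals.

We write $\mathrm{TV}$ for total variation distance. The notation $\widetilde O$ hides universal constants and logarithmic factors.

**Definition 3.1 (Splice Coefficient).** Let $\rho_\sigma(u,v)=\sigma(uv)/(\sigma(u)\sigma(v))$. For $q>1$, define
$$
\Lambda_q(\sigma)=\max_{h}\Big(\mathbb E_{y\sim\sigma}\big[\rho_\sigma(y_{\le h},y_{>h})^{q-1}\big]\Big)^{1/(q-1)} .
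$$

Thus $\log\Lambda_q$ is the largest order-$q$ Rényi information between a prefix and its suffix. It measures how well $\sigma$ is covered by joining the prefix of one sample to the suffix of an independent one. The coefficient is nondecreasing in $q$, with limit $\Lambda_\infty=\max\rho_\sigma$. For $q>2$ we also put
$$
\kappa_q=\big(1-2^{2/q-1}\big)^{-1}.
$$

## 4 Problem Formulation

### 4.1 RLHF from Multiple Reference Models

Let $\gamma>0$, and let $\alpha_1,\dots,\alpha_K$ be positive weights with sum one. The objective is
$$
J_\gamma(\pi)=\mathbb E_\pi[r]-\frac1\gamma\sum_{i=1}^K\alpha_i\,\mathrm{KL}(\pi\|\pi_{\mathrm{ref},i}).
$$
Define
$$
g(y)=e^{\gamma r(y)}\prod_{i=1}^K\pi_{\mathrm{ref},i}(y)^{\alpha_i},\qquad Z=\sum_yg(y),\qquad \pi^\star=g/Z .
$$
Expanding the logarithms gives $\gamma J_\gamma(\pi)=\log Z-\mathrm{KL}(\pi\|\pi^\star)$ (Aminian et al., 2025, proof of Theorem 5.1). Hence $\pi^\star$ is optimal, and the sub-optimality gap is
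$$
J_\gamma(\pi^\star)-J_\gamma(\pi)=\mathrm{KL}(\pi\|\pi^\star)/\gamma. \tag{1}
$$

The algorithm starts from a policy $\mu$ that it can sample and evaluate. This may be one reference, the arithmetic mixture of the references, or the uniform policy. The *regularization path* is
$$
\pi_t\propto\mu^{1-t}g^{\,t},\qquad t\in[0,1].
$$
If $\mu$ is a reference, every $\pi_t$ with $t>0$ solves a problem of the same form, with other weights and with $t\gamma$ in place of $\gamma$.

A *query* either draws one response from $\mu$, or evaluates $r$, $\mu$ and the references on one complete response.

### 4.2 Assumptions

**Assumption 4.1 (Bounded Range).** The reward lies in $[0,R_{\max}]$. Each reference, and $\mu$, gives every response probability at least $e^{-BH}$. We write $L=2BH+\gamma R_{\max}$.

**Assumption 4.2 (Splice Coverage).** For some $q\in(2,\infty)$ and $\Lambda\ge1$, we have $\Lambda_q(\pi_t)\le\Lambda$ for all $t\in[0,1]$.

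Ordinary coverage compares $\pi^\star$ with $\mu$. Assumption 4.2 compares each $\pi_t$ with its own splices, and it places no limit on the distance from $\mu$. Examples are given in Section 7.

## 5 RLHF from Multiple Reference Models via Splicing

All proofs for this section are in Appendix C.

### 5.1 Sampling the Exact Solution

A *pass* for a positive function $f$ on $\mathcal Y$ uses $N$ complete responses $y^1,\dots,y^N$, called *donors*. It grows a set of weighted prefixes from left to right. At cut $h$, it attaches each donor's suffix to each current prefix and scores the results. A prefix $u$ of weight $w(u)$ survives with probability
$$
p(u)=\min\Big\{1,\;M\max_{k\le N}\frac{w(u)f(u\,y^k_{>h})}{\sum_{u'}w(u')f(u'y^k_{>h})}\Big\}. \tag{2}
$$
The weight of a survivor is divided by $p(u)$. At the end, a response is drawn with probability proportional to $w(y)f(y)$.

Each donor is normalized separately in (2). A prefix is therefore kept if it does well with any one donor, and the unknown marginal probability of that donor's suffix cancels.

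The full algorithm runs through functions $f_1,\dots,f_J$. The donors for $f_1$ are drawn from $\mu$. The donors for $f_{j+1}$ are the outputs of $N$ independent passes for $f_j$. The returned policy $\widehat\pi$ is the output law of a pass for $f_J$ with its donors fixed. Pseudocode is in Appendix A.

### 5.2 Main Results for RLHF via Splicing

**Theorem 5.1.** Suppose Assumptions 4.1 and 4.2 hold. Let $\varepsilon,\delta\in(0,1)$ and
$$
\eta=\min\Big\{\varepsilon,\ (128e\,\kappa_q^2\Lambda)^{-\frac{q-1}{q-2}}\Big\}.
$$
Algorithm 2 returns a policy $\widehat\pi$ after
$$
\widetilde O\big(LAH^7\Lambda^4\eta^{-6}\big)
$$
queries in expectation, and each response from $\widehat\pi$ costs at most as many. With probability at least $1-\delta$,
$$
\mathrm{TV}(\widehat\pi,\pi^\star)\le\varepsilon,\qquad
J_\gamma(\pi^\star)-J_\gamma(\widehat\pi)\le\frac{(1+L)\varepsilon}{\gamma},\qquad
\big|\mathbb E_{\pi^\star}r-\mathbb E_{\widehat\pi}r\big|\le R_{\max}\varepsilon .
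$$

Assumption 4.2 can fail because of a mode that dies out along the path and is irrelevant at the end. The next theorem allows this. The policies $\sigma_j$ in it are unknown to the algorithm.

**Theorem 5.2.** Let $f_1,\dots,f_J$ be positive functions on $\mathcal Y$, with normalizations $\pi^{(1)},\dots,\pi^{(J)}$. Let $q>2$ and $C,\Lambda\ge1$. Suppose there are policies $\sigma_0=\mu,\sigma_1,\dots,\sigma_J$ such that, for $1\le j\le J$,
$$
\sigma_j\le C\sigma_{j-1},\qquad \sigma_j\le C\pi^{(j)},\qquad \Lambda_q(\sigma_j)\le\Lambda .
$$
For $\varepsilon,\delta\in(0,1)$, set
$$
\eta=\min\Big\{\varepsilon,(128\kappa_q^2C\Lambda)^{-\frac{q-1}{q-2}}\Big\},\qquad
T=8C^2\Lambda\Big(\frac{16H}{\eta}\Big)^{\frac1{q-1}},
$$
$$
N=\Big\lceil4T\log\frac{6JH}{\delta\eta}\Big\rceil,\qquad
M=\Big\lceil\frac{144\,CNH^2}{\eta^2}\Big\rceil .
$$
Algorithm 2 draws $N$ samples from $\mu$ and makes $(J-1)N$ passes. Each pass uses $O(ACH^3N^3/\eta^2)$ function evaluations in expectation. With probability at least $1-\delta$,
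$$
\mathrm{TV}(\widehat\pi,\pi^{(J)})\le\mathrm{TV}(\sigma_J,\pi^{(J)})+\varepsilon,
$$
and $\widehat\pi(E)\ge(\sigma_J(E)-\varepsilon)/(4C)$ for every $E\subseteq\mathcal Y$.

**Remark 5.3 (Complexity).** Apart from the queries, the algorithm does $O(H+K)$ real-number operations per query. For fixed $q$, its running time is polynomial whenever $\log\Lambda=O(\log H)$. The dependence on $\gamma R_{\max}$ is linear up to logarithms. Theorem 5.2 allows arbitrary positive functions, so it also covers other pooling rules, such as harmonic means and minima.

Now suppose the reward cannot be evaluated. The learner can only request independent Bradley–Terry comparisons, in which $y$ beats $y'$ with probability $1/(1+e^{r(y')-r(y)})$.

**Theorem 5.4.** Suppose Assumptions 4.1 and 4.2 hold, and let $\varepsilon\in(0,1)$. Let $Q$ be the bound of Theorem 5.1 for building the policy and drawing one response, with parameters $e^8\Lambda$, $L+2$ and $\delta=\varepsilon$. There is a procedure that uses
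$$
\widetilde O\big(Q\,(1+\gamma^2)e^{2R_{\max}}\varepsilon^{-3}\big)
$$
comparisons and outputs a response whose law is within $6\varepsilon$ of $\pi^\star$ in total variation. This law has sub-optimality gap at most $6(1+L)\varepsilon/\gamma$.

This bound contains neither the size of a reward class nor a coverage coefficient. The comparisons are chosen adaptively and concern a single prompt.

## 6 The Threshold at Order Two

All proofs for this section are in Appendix D.

**Theorem 6.1.** Consider any randomized algorithm that makes at most $Q$ queries and outputs a response with law $\nu$. In both statements below, $\mu$ and all references are uniform and $R_{\max}=1$.

(a) Suppose $Q+1\le A^H/4$. There is an instance with $\gamma=2H\log A$ and $\Lambda_2(\pi_t)\le2$ for all $t$, on which $J_\gamma(\pi^\star)-J_\gamma(\nu)\ge1/4$.

(b) Let $q>2$ and $\Lambda\ge4$, and suppose
$$
Q+1\le\tfrac14\min\Big\{A^H,\ A^{-1}(\Lambda/2)^{\frac{2(q-1)}{q-2}}\Big\}.
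$$
There is an instance with $\gamma\le\log(1+A^H)$ that satisfies Assumption 4.2, on which $\mathrm{TV}(\nu,\pi^\star)\ge1/4$. This instance also has $\Lambda_\infty(\pi^\star)\le2$.

**Remark 6.2 (Tightness).** For fixed $q>2$, the exponent of $\Lambda$ is at most $10\frac{q-1}{q-2}$ in Theorem 5.1 and at least $2\frac{q-1}{q-2}$ in Theorem 6.1. Its blow-up as $q\downarrow2$ is therefore necessary. Part (b), with $\Lambda$ large, also shows that it is not enough to assume low information at the endpoint $\pi^\star$.

At order two, the only obstacle is discovering rare modes. Unlabeled demonstrations remove it.

**Proposition 6.3.** Suppose Assumption 4.1 holds and $\Lambda_2(\pi^\star)\le\Lambda$. Let $\nu$ be any policy with $\pi^\star\le C_0\nu$. Draw $N=\widetilde O(C_0H\Lambda/\varepsilon)$ donors from $\nu$, and take $M=O(NH^2/\varepsilon^2)$. With probability at least $1-\delta$ over the donors, the output law of a pass for $g$ is within $\varepsilon$ of $\pi^\star$ in total variation.

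## 7 Discussion

**When splice coverage holds:** We give two sufficient conditions. The algorithm does not need to know the structure behind either.

*Bounded interaction.* For $\phi:\mathcal Y\to\mathbb R$, let $I(\phi)$ be the maximum of $\phi(uv)+\phi(u'v')-\phi(uv')-\phi(u'v)$ over all cuts and strings. If $\sigma\propto e^\phi$, then
$$
\sigma(uv)\sigma(u'v')\le e^{I(\phi)}\sigma(uv')\sigma(u'v).
$$
Summing over $u'$ and $v'$ gives $\Lambda_\infty(\sigma)\le e^{I(\phi)}$. For uniform $\mu$, we may therefore take
$$
\log\Lambda=\gamma I(r)+\sum_i\alpha_iI(\log\pi_{\mathrm{ref},i}).
$$
The references enter through an average, so the bound does not grow with $K$.

*No rare latent state.* Suppose that under $\sigma$, the two sides of each cut $h$ are independent given a discrete latent variable $S_h$. Apply data processing to the law of $(S_h,S_h)$ and the product of its marginals. This gives
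$$
\Lambda_q(\sigma)^{q-1}\le\max_h\sum_{s:\Pr(S_h=s)>0}\Pr(S_h=s)^{2-q}. \tag{3}
$$
At $q=2$ the sum counts states. For $q>2$ it also penalizes rare ones. Interactions may be arbitrarily strong here.

For example, let $\Sigma=\mathbb Z_A$ and let $\mu$ be uniform. Suppose the reward and the log-likelihoods are sums of unknown functions of the differences $y_{h+1}-y_h$. Each $\pi_t$ is then a Markov chain with uniform marginals, so (3) gives $\Lambda\le A$ for all $\gamma$ and $K$. Coverage can be exponential in this family. Take uniform references, $\gamma=H-1$, and $r$ equal to the fraction of zero differences. Then
$$
\max_y\frac{\pi^\star(y)}{\mu(y)}=\Big(\frac{eA}{A-1+e}\Big)^{H-1}.
$$

**Splicing random seeds:** Natural text carries a great deal of information across cuts, but the algorithm can also run on another encoding. Suppose $\mu$ is generated as $y=G(\omega)$ from $H'$ fair bits $\omega$. Run the algorithm on $\{0,1\}^{H'}$, starting from the uniform law, with target $g(G(\omega))/\mu(G(\omega))$. The normalized target maps to $\pi^\star$ under $G$, so it suffices to impose Assumption 4.2 on the seeds. That path starts at $\Lambda_q=1$ for every language model $\mu$.

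In this encoding, a single stage is also never more than polynomially worse than rejection sampling (Remark C.3).

**Theoretical comparison:** The hypotheses in Table 1 are in general incomparable.

| Work | Extra knowledge given to the algorithm | Main cost parameters |
|---|---|---|
| Rejection sampling | None | Coverage of $\pi^\star$ |
| Foster et al. (2025), multi-turn | Features for the optimal value function | Token-level coverage, dimension |
| Rohatgi et al. (2025); Golowich et al. (2026a) | Approximate value function | Its error, token-level coverage |
| Sun and Meel (2026) | Explicit HMM and automaton | Their sizes |
| Chan et al. (2026) | None | Asymptotic guarantee only |
| **This work** | **None** | $\Lambda_q$ for any $q>2$ |

*Table 1: Guarantees for sampling sequence-level targets.*

## 8 Conclusion and Future Works

The exact solution of multi-reference RLHF can be sampled in polynomial time from black-box scores when the regularization path has logarithmic Rényi information of a fixed order above two. Order two is not enough.

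The results have three main limitations. They concern one prompt at a time. The polynomial is large, and the upper and lower exponents of $\Lambda$ differ by a factor of five. We have not tested whether current language models satisfy splice coverage in either encoding.

Future work could share donors across prompts, learn encodings that lower $\Lambda_q$, or treat forward KL regularization, whose solution contains an implicit multiplier.

## A Algorithms

**Algorithm 1 (One Pass).** Input: $f>0$, donors $y^1,\dots,y^N$, and $M$.

1. Start with the empty prefix, with weight $1$.
2. For $h=1,\dots,H$:
   - Replace each current prefix by its $A$ one-token extensions. Each inherits its parent's weight.
   - If $h<H$, compute all the probabilities (2). Keep each prefix $u$ independently with probability $p(u)$, and divide its weight by $p(u)$.
3. Output $y$ with probability proportional to $w(y)f(y)$. If nothing survived, output a fixed response.

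**Algorithm 2 (RLHF via Splicing).** Input: $\mu$, $f_1,\dots,f_J$, $N$ and $M$.

1. Set $\nu_0=\mu$.
2. For $j=1,\dots,J$, draw and store $N$ independent donors from $\nu_{j-1}$. Let $\nu_j$ be the output law of Algorithm 1 for $f_j$ with these donors.
3. Return $\widehat\pi=\nu_J$.

## B Technical Tools

The first lemma is the source of the condition $q>2$.

**Lemma B.1 (Maximal Expansion).** Let $q>2$, $\theta=1-1/q$ and $\Lambda_q(\sigma)\le\Lambda$. Let $\tau$ and $\tau'$ be partial functions from responses to cuts. Suppose $\{\tau=h\}$ is determined by $y_{\le h}$, and $\{\tau'=h\}$ is determined by $y_{>h}$. Then
$$
\sigma(\tau,\tau'\text{ are defined and }\tau\le\tau')\le\kappa_q\big(\Lambda\,\sigma(\tau\text{ is defined})\,\sigma(\tau'\text{ is defined})\big)^\theta .
$$

*Proof.* Fix a cut, a set $U$ of prefixes and a set $V$ of suffixes. We have $\sum_{u,v}\sigma(u)\sigma(v)\rho_\sigma(u,v)^q\le\Lambda^{q-1}$, so Hölder's inequality gives
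$$
\sigma(U\times V)\le\big(\Lambda\,\sigma(U)\sigma(V)\big)^\theta. \tag{4}
$$

For an interval $I$ of cuts, write $a(I)=\sigma(\tau\in I)$ and $b(I)=\sigma(\tau'\in I)$. Let $F(I)=\sigma(\tau,\tau'\in I,\ \tau\le\tau')$. We prove by induction on $|I|$ that
$$
F(I)\le\kappa_q\big(\Lambda a(I)b(I)\big)^\theta .
$$
If $a(I)b(I)=0$, then $F(I)=0$. This includes the empty interval.

Otherwise, give each $h\in I$ the weight $a(\{h\})/a(I)+b(\{h\})/b(I)$. The total weight is $2$. Choose a weighted median $h$, so that the intervals $I_-$ and $I_+$ strictly before and after $h$ each have weight at most $1$. By the arithmetic–geometric mean inequality,
$$
a(I_\pm)b(I_\pm)\le a(I)b(I)/4 .
$$

If $\tau\le\tau'$ both lie in $I$, then both lie in $I_-$, or both lie in $I_+$, or $\tau\le h\le\tau'$. The last event is a rectangle at cut $h$, with sides of mass at most $a(I)$ and $b(I)$. By (4) and the induction hypothesis,
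$$
F(I)\le\big(1+2\cdot4^{-\theta}\kappa_q\big)\big(\Lambda a(I)b(I)\big)^\theta .
$$
Since $2\cdot4^{-\theta}=2^{2/q-1}$, the first factor equals $\kappa_q$. Taking $I$ to be all cuts proves the lemma. ∎

**Lemma B.2.** If $\pi\ge e^{-L}$ everywhere, then $\mathrm{KL}(\nu\|\pi)\le(1+L)\,\mathrm{TV}(\nu,\pi)$.

*Proof.* Terms with $\nu(y)\le\pi(y)$ are nonpositive. Each other term satisfies
$$
\nu\log\frac\nu\pi=(\nu-\pi)\log\frac\nu\pi+\pi\log\frac\nu\pi\le(L+1)(\nu-\pi).
$$
Sum over these $y$. ∎

## C Proofs and Details of Section 5

Fix policies $\sigma,\nu$ and a number $T\ge1$. Call a prefix $u$ with $\sigma(u)>0$ *irregular* if
$$
\sigma\big(\{v:\sigma(v|u)>T\nu(v)\}\,\big|\,u\big)>\tfrac12 ,
$$
and *regular* otherwise. Let $D_T(\sigma\|\nu)$ be the probability that $y\sim\sigma$ has an irregular prefix at some cut.

**Proposition C.1 (One Stage).** Let $f>0$ have normalization $\pi$, and let $\sigma\le C\pi$ be a policy. Let $\zeta,\delta'\in(0,1)$, and suppose
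$$
N\ge4T\log\frac H{\delta'\zeta},\qquad M\ge\frac{4CNH^2}{\zeta^2}.
$$
Draw $N$ independent donors from $\nu$. Let $\nu^+$ be the output law of a pass with these donors, and write $D=D_T(\sigma\|\nu)$. With probability at least $1-\delta'$ over the donors,
$$
\nu^+(E)\ge\frac{\sigma(E)-D-3\zeta}{4C}\quad\text{for all }E\subseteq\mathcal Y, \tag{5}
$$
$$
\mathrm{TV}(\nu^+,\pi)\le\mathrm{TV}(\sigma,\pi)+D+2\zeta. \tag{6}
$$
For any donors, a pass makes at most $AHMN^2$ evaluations in expectation.

*Proof.* **Step 1: Most prefixes have a useful donor.** Say that a suffix $v$ *serves* $u$ if $\pi(u|v)\ge\sigma(u)/(4C)$. For a regular prefix $u$, let
$$
V_u=\{v:\ \pi(v)/4\le\sigma(v|u)\le T\nu(v)\}.
$$
Under $\sigma(\cdot|u)$, the first inequality fails with probability at most $\sum_v\pi(v)/4=1/4$. The second fails with probability at most $1/2$. Hence $\sigma(V_u|u)\ge1/4$, and so $\nu(V_u)\ge1/(4T)$.

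Every $v\in V_u$ serves $u$, because
$$
\pi(u|v)=\frac{\pi(uv)}{\pi(v)}\ge\frac{\sigma(u)\sigma(v|u)}{C\pi(v)}\ge\frac{\sigma(u)}{4C}.
$$
The probability that no donor's suffix serves $u$ is therefore at most $e^{-N/(4T)}\le\delta'\zeta/H$.

Consider the total $\sigma$-mass of regular, unserved prefixes, summed over all cuts. Its expectation is at most $\delta'\zeta$. By Markov's inequality, it is at most $\zeta$ with probability at least $1-\delta'$. Fix donors for which this holds. Let $\mathcal G$ be the set of responses whose prefix at every cut is served by some donor's suffix. Then
$$
\sigma(\mathcal G^c)\le D+\zeta. \tag{7}
$$

**Step 2: The pass preserves the mass of $\mathcal G$.** Let $w_h^-$ and $w_h$ be the weights at length $h$ before and after thinning. Absent prefixes have weight zero, and $w_H=w_H^-$. Since $f>0$, every present prefix has $p(u)>0$. Thinning is therefore unbiased, and $\mathbb Ew_h^-(u)=\mathbb Ew_h(u)=1$ for every $u$.

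We claim that every nonnegative measure $\lambda\le\sigma$ supported on $\mathcal G$ satisfies
$$
\mathbb E\Big|\sum_yw_H(y)\lambda(y)-\lambda(\mathcal Y)\Big|\le\zeta. \tag{8}
$$
Let $X_h=\sum_uw_h(u)\lambda(u)$, where $\lambda(u)$ is the prefix marginal. Extending the prefixes leaves this sum unchanged. So $(X_h)$ is a martingale with $X_0=\lambda(\mathcal Y)\le1$.

At a cut $h$, put
$$
W_k=\sum_uw_h^-(u)\,\pi(u|y^k_{>h}),\qquad W=\sum_{k=1}^NW_k .
$$
Then $\mathbb EW=N$. The $k$-th ratio in (2) equals $w_h^-(u)\pi(u|y^k_{>h})/W_k$.

If $\lambda(u)>0$, then some donor serves $u$. If in addition $u$ is present and $p(u)<1$, it follows that
$$
p(u)\ge\frac{M\,w_h^-(u)\lambda(u)}{4CW}.
$$
The thinning decisions are independent given the past, so
$$
\mathrm{Var}(X_h\mid\text{past})\le\sum_{u\text{ present},\ p(u)<1}\frac{(w_h^-(u)\lambda(u))^2}{p(u)}\le\frac{4C}{M}\,W X_{h-1}.
$$
By Cauchy–Schwarz, applied first conditionally and then unconditionally,
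$$
\mathbb E|X_h-X_{h-1}|\le\sqrt{\frac{4C}M}\;\mathbb E\sqrt{WX_{h-1}}\le\sqrt{\frac{4CN}M}\le\frac\zeta H .
$$
Summing over $h$ proves (8).

**Step 3: Proof of (5).** Let $\widehat Z(E)=\sum_{y\in E}w_H(y)\pi(y)$ and $\widehat Z=\widehat Z(\mathcal Y)$. Then $\mathbb E\widehat Z(E)=\pi(E)$, and Markov's inequality gives $\Pr(\widehat Z\le2)\ge1/2$. When $\widehat Z>0$, the output lies in $E$ with conditional probability $\widehat Z(E)/\widehat Z$.

Apply (8) with $\lambda=\sigma\mathbf 1_{E\cap\mathcal G}$. Since $\widehat Z(E)\ge X_H/C$,
$$
\nu^+(E)\ge\frac{\mathbb E[X_H\mathbf 1\{\widehat Z\le2\}]}{2C}\ge\frac{\sigma(E\cap\mathcal G)/2-\zeta}{2C}.
$$
Together with (7), this gives (5).

**Step 4: Proof of (6).** The conditional probability of an output in $E$ exceeds $\widehat Z(E)$ by at most $(1-\widehat Z)_+$. This is also true when $\widehat Z=0$. Taking expectations gives
$$
\mathrm{TV}(\nu^+,\pi)\le\mathbb E(1-\widehat Z)_+ .
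$$
Apply (8) with $\lambda=\min\{\sigma,\pi\}\mathbf 1_{\mathcal G}$. Then $\widehat Z\ge X_H$, so the right side is at most $1-\lambda(\mathcal Y)+\zeta$. By (7), $\lambda(\mathcal Y)\ge1-\mathrm{TV}(\sigma,\pi)-D-\zeta$. This gives (6).

**Step 5: Cost.** For each donor, the ratios in (2) sum to one over $u$. Thus at most $MN$ prefixes survive a cut in expectation. Each has $A$ extensions, and each extension needs at most $N$ evaluations. ∎

The next lemma shows that mass missed by the donors' distribution causes a much smaller loss in the following stage.

**Lemma C.2 (Self-Correction).** Let $q>2$ and $\Lambda_q(\sigma)\le\Lambda$. Suppose $\nu(E)\ge(\sigma(E)-\beta)/c$ for all $E\subseteq\mathcal Y$, where $\beta\ge0$ and $c>0$. Then
$$
D_T(\sigma\|\nu)\le\big(32\kappa_q^2\Lambda\beta\big)^{q-1}+4H\Big(\frac{2c\Lambda}{T}\Big)^{q-1}.
$$

*Proof.* At cut $h$, let
$$
\mathcal B_h=\{v:\ \nu(v)<\sigma(v)/(2c)\}
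$$
be the set of under-sampled suffixes. Let $\tau'(y)$ be the largest $h$ with $y_{>h}\in\mathcal B_h$, if there is one. The event $\{\tau'=h\}$ is determined by $y_{>h}$.

Let $E_0$ be the event that $\tau'$ is defined. Partition $E_0$ according to the shortest under-sampled suffix. Each part consists of all responses that end in that suffix, so $\nu(E_0)\le\sigma(E_0)/(2c)$. The hypothesis then gives $\sigma(E_0)\le2\beta$.

Let $\tau(y)$ be the smallest $h$ with $\sigma(y_{\le h})>0$ and $\sigma(\mathcal B_h|y_{\le h})>1/4$, if there is one. Write $a=\sigma(\tau\text{ is defined})$. The event $\{\tau=h\}$ is determined by $y_{\le h}$, and $y_{>h}\in\mathcal B_h$ implies $\tau'\ge h$. Lemma B.1 therefore gives
$$
\frac a4\le\sum_h\sigma(\tau=h,\ y_{>h}\in\mathcal B_h)\le\kappa_q(2\Lambda\beta a)^{1-1/q}.
$$
Solving for $a$, and using $q\le2(q-1)$, we obtain
$$
a\le(4\kappa_q)^q(2\Lambda\beta)^{q-1}\le(32\kappa_q^2\Lambda\beta)^{q-1}. \tag{9}
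$$

Next, call $u$ *heavy* if $\sigma(\{v:\rho_\sigma(u,v)>T/(2c)\}\,|\,u)>1/4$. By two applications of Markov's inequality, the heavy prefixes at any one cut have mass at most $4(2c\Lambda/T)^{q-1}$.

If $v\notin\mathcal B_h$ and $\rho_\sigma(u,v)\le T/(2c)$, then
$$
\sigma(v|u)\le\frac{T\sigma(v)}{2c}\le T\nu(v).
$$
So an irregular prefix is either heavy or satisfies $\sigma(\mathcal B_h|u)>1/4$. Responses with a prefix of the second kind have mass $a$. Adding the heavy mass over all cuts to (9) proves the lemma. ∎

**Proof of Theorem 5.2.** We show by induction that, except with probability $j\delta/J$,
$$
\nu_j(E)\ge\frac{\sigma_j(E)-\eta}{4C}\quad\text{for all }E. \tag{10}
$$
This holds for $j=0$ because $\nu_0=\sigma_0$.

Condition on the donors of all earlier stages, and suppose (10) holds for $j-1$. Since $\sigma_j\le C\sigma_{j-1}$,
$$
\nu_{j-1}(E)\ge\frac{\sigma_j(E)-C\eta}{4C^2}.
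$$
Apply Lemma C.2 with $\beta=C\eta$ and $c=4C^2$. By the choice of $\eta$, its first term is
$$
4^{-(q-1)}(128\kappa_q^2C\Lambda)^{q-1}\eta^{q-2}\cdot\eta\le\eta/4 .
$$
By the choice of $T$, its second term equals $\eta/4$. Hence $D_T(\sigma_j\|\nu_{j-1})\le\eta/2$.

Under this conditioning, the donors of stage $j$ are independent draws from $\nu_{j-1}$. Apply Proposition C.1 with $\zeta=\eta/6$ and $\delta'=\delta/J$. Inequality (5) gives (10) for $j$.

At $j=J$, inequalities (10) and (6) give the two conclusions, since $\eta\le\varepsilon$. The cost of a pass is at most $AHMN^2=O(ACH^3N^3/\eta^2)$. ∎

**Proof of Theorem 5.1.** By Assumption 4.1, the values of $\log(g/\mu)$ lie in an interval of length $L$. Take $J=\lceil L\rceil$, $f_j=\mu^{1-j/J}g^{j/J}$ and $\sigma_j=\pi_{j/J}$.

The values of $J^{-1}\log(g/\mu)$ lie in an interval of length at most $1$, so $\sigma_j\le e\sigma_{j-1}$. Theorem 5.2 applies with $C=e$, and gives $\mathrm{TV}(\widehat\pi,\pi^\star)\le\varepsilon$.

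Since $1/(q-1)<1$, we have $N=\widetilde O(\Lambda H/\eta)$. The total cost is therefore
$$
O(JAH^3N^4/\eta^2)=\widetilde O(LAH^7\Lambda^4\eta^{-6}).
$$

The weighted arithmetic–geometric mean inequality gives $Z\le e^{\gamma R_{\max}}$, and hence $\pi^\star\ge e^{-L}$. The bound on the sub-optimality gap now follows from (1) and Lemma B.2. The bound on the expected reward follows from $r\in[0,R_{\max}]$. ∎

**Proof of Theorem 5.4.** Fix an anchor response $y_0$. The first time the algorithm needs $r(y)$, compare $y$ with $y_0$
$$
n_0=\big\lceil8e^{2R_{\max}}\gamma^2\varepsilon^{-2}\log(2Q/\varepsilon^2)\big\rceil
$$
times. Clip the empirical win rate to $[1/(1+e^{R_{\max}}),\,1/(1+e^{-R_{\max}})]$. Store its logit as $\widehat r(y)$ and use this as the reward. If the run would exceed $Q/\varepsilon$ queries, stop and output $y_0$.

The logit is $4e^{R_{\max}}$-Lipschitz on the clipping interval. By Hoeffding's inequality, each estimate satisfies
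$$
|\widehat r(y)-(r(y)-r(y_0))|\le\varepsilon/\gamma \tag{11}
$$
except with probability $\varepsilon^2/Q$.

For the analysis, draw these estimates independently for all $y$ in advance. Let $\widetilde r(y)=\widehat r(y)$ where (11) holds, and $\widetilde r(y)=r(y)-r(y_0)$ elsewhere. For every realization, the path $\widetilde\pi_t$ defined by $\widetilde r$ satisfies
$$
e^{-2\varepsilon}\le\widetilde\pi_t/\pi_t\le e^{2\varepsilon}.
$$
Thus $\rho_{\widetilde\pi_t}\le e^6\rho_{\pi_t}$, $\Lambda_q(\widetilde\pi_t)\le e^8\Lambda$ and $\mathrm{TV}(\widetilde\pi_1,\pi^\star)\le2\varepsilon$. The range of $\log(g/\mu)$ grows by at most $2$.

By the proof of Theorem 5.1 with $\delta=\varepsilon$, the unstopped run with reward $\widetilde r$ outputs a response whose law is within $2\varepsilon$ of $\widetilde\pi_1$. Stopping changes this law by at most $\varepsilon$, by Markov's inequality.

The stopped run agrees with the real one unless a queried estimate violates (11). At most $Q/\varepsilon$ responses are queried, and each new one uses fresh comparisons. So this happens with probability at most $\varepsilon$.

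The total distance from $\pi^\star$ is at most $6\varepsilon$. Equation (1) and Lemma B.2 bound the gap. ∎

**Remark C.3 (Recovering Coverage).** Suppose $\pi^\star\le C_0\mu$, and use the seed encoding of Section 7. Let $\nu$ be uniform on $\{0,1\}^{H'}$, and let $\pi$ be the normalized target on seeds. Then $\pi\le C_0\nu$.

If $\pi(u)\ge C_0\nu(u)/T$, then $\pi(v|u)\le T\nu(v)$ for all $v$, so $u$ is regular. The remaining prefixes have mass at most $C_0/T$ at each cut. Hence $D_T(\pi\|\nu)\le H'C_0/T$. Proposition C.1 then gives error $\varepsilon$ in one stage, at a cost polynomial in $H'$, $C_0$ and $1/\varepsilon$.

## D Proofs and Details of Section 6

**Proof of Theorem 6.1.** We use the standard construction with a hidden string. For $1\le n\le H$ and $z\in\Sigma^n$, let $E_z=\{y:y_{\le n}=z\}$ and $r=\mathbf 1_{E_z}$. Then
$$
\pi_t=(1-\varphi_t)\mu+\varphi_t\,\mu(\cdot|E_z),\qquad
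\varphi_t=\frac{e^{t\gamma}-1}{A^n+e^{t\gamma}-1}.
$$

Choose $z$ uniformly. Until a reward query hits $E_z$, the algorithm behaves as it would on the zero reward. In the run on the zero reward, each query and the output lie in $E_z$ with probability $A^{-n}$. Hence some $z$ satisfies
$$
\nu(E_z)\le(Q+1)A^{-n}. \tag{12}
$$

(a) Take $n=H$ and $\gamma=2H\log A$. Each $\pi_t$ is a mixture of two product distributions, so (3) gives $\Lambda_2(\pi_t)\le2$.

The point mass at $z$ has objective $1-H\log A/\gamma=1/2$. By (12), $J_\gamma(\nu)\le\nu(E_z)\le1/4$.

(b) Let $n\le H$ be the largest integer with $A^n\le(\Lambda/2)^{2(q-1)/(q-2)}$. The hypothesis implies $Q+1\le A^n/4$, and in particular $n\ge1$. Take $\gamma=\log(1+A^n)$, so that $\varphi_t\le\varphi_1=1/2$. Then $\pi^\star(E_z)\ge1/2$, and (12) gives $\mathrm{TV}(\nu,\pi^\star)\ge1/4$.

It remains to bound $\rho=\rho_{\pi_t}$. At cuts $h\ge n$, we have $\rho=1$. For responses outside $E_z$, we have $\rho\le1/(1-\varphi_t)\le2$.

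For a response in $E_z$ and a cut $h<n$, we have $\rho=P/(P_1P_2)$, where
$$
P=\pi_t(E_z),\qquad P_1=\pi_t(y_{\le h}=z_{\le h}),\qquad P_2=\pi_t(y_{h+1:n}=z_{h+1:n}).
$$
Here $P_1\ge\max\{P,A^{-h}\}$ and $P_2\ge\max\{P,A^{h-n}\}$. Therefore
$$
\rho\le\min\{1/P,\ PA^n\}\le A^{n/2}.
$$
The contribution of $E_z$ to $\mathbb E\rho^{q-1}$ is thus
$$
P\rho^{q-1}\le\rho^{q-2}\le A^{n(q-2)/2}\le(\Lambda/2)^{q-1}.
$$
Since $\Lambda\ge4$ and $q>2$,
$$
\Lambda_q(\pi_t)^{q-1}\le2^{q-1}+(\Lambda/2)^{q-1}\le\Lambda^{q-1}.
$$
At $t=1$ we have $P\ge1/2$, so $\Lambda_\infty(\pi^\star)\le2$. ∎

**Proof of Proposition 6.3.** If $\pi^\star(v|u)>T\nu(v)$, then $\rho_{\pi^\star}(u,v)>T/C_0$. At each cut, this event has probability at most $C_0\Lambda/T$ under $\pi^\star$. Markov's inequality and a union bound over cuts give
$$
D_T(\pi^\star\|\nu)\le2HC_0\Lambda/T.
$$
Apply (6) with $\sigma=\pi=\pi^\star$, $C=1$, $T=4HC_0\Lambda/\varepsilon$, $\zeta=\varepsilon/4$ and $\delta'=\delta$. ∎
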